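# Moiré Patterns in Entropy Regularized Wasserstein Barycenters on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilized scaling algorithms can compute entropic Wasserstein barycenters on a grid of width $h$ with a regularization $\varepsilon$ of order $h^2$. The results are sharp, but they show discretization artifacts. We ask what these artifacts are and whether refining the grid removes them. For regular, non-resonant data and $\varepsilon/h^2\to\gamma$, we prove that the computed density is asymptotically the true density multiplied by a moiré pattern: a periodic function of the displacements, measured in pixels. This function solves an entropic cell problem. For three or more input measures the pattern is present at every $\gamma>0$. Consequently, in the range $h^2\lesssim\varepsilon\to0$, the densities converge in $L^1$ if and only if $\varepsilon/h^2\to\infty$. We also determine the exact leading term of the pattern for large $\gamma$.

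## 1 Introduction

### 1.1 Motivation and Related Work

**Barycenters on Grids.** Wasserstein barycenters [1] are commonly computed by restricting all measures to a Cartesian grid, adding an entropy term, and running the diagonal scaling iterations of [4]. The output is then read as an image, that is, as a density. Stability results such as [7] control barycenters in transport distances, which do not detect oscillations of the density. Such oscillations occur in discrete problems. Unregularized grid barycenters can look very irregular [11], and barycenters of discrete measures can be sparse [3].

**Regularization at the Pixel Scale.** The stabilized sparse algorithm of Schmitzer [17] makes it practical to take $\varepsilon$ as a fixed multiple of $h^2$. In [17, Section 5.3] one barycenter of three measures is shown twice. At $\varepsilon=2h^2$ it is smooth. At $\varepsilon=0.1h^2$ it is sharper, and discretization artifacts appear. This raises three questions. What determines the shape of the artifacts? Do they disappear as $h\to0$ with $\varepsilon/h^2$ fixed? Is there a critical ratio $\varepsilon/h^2$ above which they are absent?

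**Known Asymptotics.** In the continuum, entropic transport with small $\varepsilon$ is described by a local Gaussian approximation [16, 6], and the bias of regularized barycenters is studied in [9]. On grids, [5] treats a regime in which the grid resolves the Gibbs kernel, and [10, Proposition 6] bounds the discretization error of the entropic cost for $h=O(\varepsilon)$. For $\varepsilon=0$ and Hölder densities, the error of the cost is bounded in [15]. Cell problems also arise for dynamical transport on periodic meshes [13], where the microstructure belongs to the mesh. Here it comes from the interference between the grid and its images under the transport maps. We are not aware of an earlier analysis of the barycenter density for $\varepsilon\asymp h^2$.

### 1.2 Contribution and Outline

Let $\nu$ be the density of the continuous barycenter, $T_1,\dots,T_n$ the optimal maps from $\nu$ to the inputs, and $\sigma_h$ the computed barycenter. Section 2 states the model and the assumptions. The results are as follows.

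- *Section 3:* If $\varepsilon/h^2\to\gamma\in(0,\infty)$, then in a strong $L^1$ sense
$$h^{-d}\sigma_h(x)\approx \nu(x)\; s\Big(x,\frac{T_1(x)-x}{h},\dots,\frac{T_n(x)-x}{h}\Big).$$
The function $s$ is periodic in its last $n$ arguments and is given by a cell problem (Theorem 3.3).
- *Section 4.1:* For $n\ge3$, or for $n=2$ with irrational weights, the $L^1$ error has a positive limit for every $\gamma$. So there is no critical ratio. The error does vanish if $\varepsilon\to0$ and $\varepsilon/h^2\to\infty$, however slowly (Theorem 4.1).
- *Section 4.2:* As $\gamma\to\infty$, one has $s=1+e^{-\pi^2\kappa\gamma}(w+o(1))$, with an explicit exponent $\kappa$ and an explicit trigonometric polynomial $w$ (Theorem 4.4).

### 1.3 Notation and Preliminaries

Let $\Omega=[0,1]^d$, with interior $\Omega^\circ$, and let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We divide $\Omega$ into cubic cells of side $h$, where $1/h\in\mathbb N$. The set of cell centres is $X$, and $[x]$ is the centre of the cell containing $x$. For a density $f$, the vector of cell masses is $f_h\in\mathbb R^X$. The row sums and column sums of a matrix on $X\times X$ are denoted by $\mathsf X$ and $\mathsf Y$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $\hat f(\xi)=\int f(z)e^{-2\pi\mathrm i\xi\cdot z}dz$. Positive constants $c,C$ may change from line to line and do not depend on $h$.

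We use the following standard properties of the Kullback–Leibler divergence between probability measures (see e.g. [12]):

- It is jointly convex and narrowly lower semicontinuous, and it decreases under push-forwards.
- Measures with bounded divergence from a tight family form a tight family.
- $\mathrm{KL}(P|p)$ is the supremum of $\int\psi\,dP$ over bounded continuous $\psi$ with $\int e^\psi dp=1$.
- Pinsker's inequality holds: $\|P-p\|_1^2\le2\,\mathrm{KL}(P|p)$.

## 2 Entropy Regularized Barycenters on Grids

### 2.1 Problem and Assumptions

Fix $n\ge2$ probability densities $\mu_i$ on $\Omega$ and weights $\lambda_i>0$ with sum one.

**Definition 2.1 (Grid Barycenter).** A tuple $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ of non-negative matrices on $X\times X$ is *feasible* if $\mathsf Y\pi_i=\mu_{i,h}$ for all $i$ and $\mathsf X\pi_1=\dots=\mathsf X\pi_n$. The *grid barycenter* $\sigma_h$ is the common row marginal of the unique feasible minimizer of
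$$\sum_i\lambda_i\sum_{x,y\in X}\pi_i(x,y)\big(|x-y|^2+\varepsilon\log\pi_i(x,y)\big).\tag{2.1}$$

This is the model of [4, 17], with the discretized Lebesgue measure as reference measure.

**Assumption 2.2 (Regular Barycenter).** There are a continuous positive probability density $\nu$ on $\Omega$ and functions $\varphi_i\in C^2(\Omega)$ with the following properties. The Hessians $A_i=D^2\varphi_i$ are positive definite, each $T_i=\nabla\varphi_i$ maps $\Omega$ onto $\Omega$ and pushes $\nu$ to $\mu_i$, and $\sum_i\lambda_iT_i=\mathrm{id}$.

Then $\nu$ is the Wasserstein barycenter [1], and $\mu_i\circ T_i=\nu/\det A_i$. For $d=1$ the assumption holds for all continuous positive $\mu_i$, as one sees by averaging quantile functions.

Let $G\subset(\mathbb T^d)^n$ be the closure of the image of $\{\theta\in(\mathbb R^d)^n:\sum_i\lambda_i\theta_i=0\}$. It is a torus, which we equip with its Haar probability measure $d\theta$. For $k\in(\mathbb Z^d)^n$, the character $e^{2\pi\mathrm ik\cdot\theta}$ is trivial on $G$ exactly when $k$ belongs to
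$$G^\perp=\{k:\ k_i=\lambda_i\xi\text{ for all }i\text{, for some }\xi\in\mathbb R^d\}.$$
In particular, each $\theta_i$ is uniformly distributed on $\mathbb T^d$.

Let $\mathcal A$ be the set of tuples $A=(A_1,\dots,A_n)$ of symmetric positive definite matrices with $\sum_i\lambda_iA_i=I$. We call $A$ *non-resonant* if $\sum_iA_ik_i\notin\mathbb Z^d$ for all $k\notin G^\perp$.

**Assumption 2.3 (Non-Resonance).** The tuple $A(x)=(A_i(x))_i$ is non-resonant for almost every $x$.

**Remark 2.4 (On the Assumptions).** The resonant tuples lie in countably many proper affine subspaces. For real analytic $\varphi_i$, Assumption 2.3 only says that none of the functions $\sum_ik_i\cdot T_i$, $k\notin G^\perp$, is affine. For example, both assumptions hold, with any continuous positive $\nu$, if $\varphi_i=\frac12|x|^2+\eta\prod_l\cos(i\pi x_l)$ for $i<n$ and small $\eta>0$, and $\varphi_n$ is determined by $\sum_i\lambda_i\varphi_i=\frac12|x|^2$. Some condition is needed, since for $T_i=\mathrm{id}$ the grids are aligned and do not interfere.

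### 2.2 Stabilized Kernels and Phases

In the spirit of log-domain stabilization, we absorb the continuous potentials into the kernel. Set
$$D_i(x,y)=2\big[\varphi_i(x)-\varphi_i(T_i^{-1}y)-y\cdot(x-T_i^{-1}y)\big],\qquad K_i(x,y)=\frac{\mu_{i,h}(y)\,e^{-D_i(x,y)/\varepsilon}}{\sum_{x'\in X}e^{-D_i(x',y)/\varepsilon}}.$$
The difference $|x-y|^2-D_i(x,y)$ is $|x|^2-2\varphi_i(x)$ plus a function of $y$, and $\sum_i\lambda_i(|x|^2-2\varphi_i)$ is constant. On feasible tuples, minimizing (2.1) is therefore equivalent to minimizing
$$E_h(\boldsymbol\pi)=\sum_i\lambda_i\,\mathrm{KL}(\pi_i|K_i).$$

For a positive definite matrix $B$, write $Q_B(z)=z\cdot B^{-1}z$. Taylor's formula gives
$$D_i(x,y)\asymp|y-T_ix|^2\asymp|x-T_i^{-1}y|^2,\qquad D_i(x,y)=(1+o(1))\,Q_{A_i(x)}(y-T_ix),\tag{2.2}$$
where the second relation holds uniformly as $|y-T_ix|\to0$.

The relevant microscopic variables are the *phase* and the *offsets*,
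$$\theta_h(x)=\Big(\frac{T_i(x)-x}{h}\bmod\mathbb Z^d\Big)_i\in G,\qquad z_i(x,y)=\frac{y-T_i(x)}{h}.$$
For bounded $m\in\mathbb Z^d$ they satisfy, uniformly as $h\to0$,
$$\theta_h(x+hm)=\theta_h(x)+(A_j(x)m)_j+o(1),\qquad z_i(x+hm,y)=z_i(x,y)-A_i(x)m+o(1).\tag{2.3}$$

Given $\gamma>0$, let $g_B$ be the Gaussian probability density proportional to $e^{-Q_B/\gamma}$. Define the even probability density
$$p_B(z)=\frac{g_B(z)}{\det B\,\sum_{m\in\mathbb Z^d}g_B(z-Bm)}.$$
Suppose that $\varepsilon/h^2\to\gamma$, and put $z=z_i(x,y)$. By (2.2), (2.3) and dominated convergence in the denominator of $K_i$,
$$c\,e^{-C|z|^2}\le h^{-d}K_i(x,y)\le C\,e^{-c|z|^2},\qquad h^{-d}K_i(x,y)=\nu(x)\,p_{A_i(x)}(z)+o(1).\tag{2.4}$$
The bounds hold everywhere. The limit is uniform for bounded $z$ and for $x$ in compact subsets of $\Omega^\circ$.

**Lemma 2.5 (Equidistribution of Phases).** *Under Assumptions 2.2 and 2.3, every $\Phi\in C(\Omega\times G)$ satisfies*
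$$h^d\sum_{x\in X}\Phi(x,\theta_h(x))\to\int_\Omega\int_G\Phi\,d\theta\,dx.$$

*Proof.* It suffices to treat $\Phi=\zeta(x)e^{2\pi\mathrm ik\cdot\theta}$ with $\zeta$ continuous and $k\notin G^\perp$. Let $\omega=\sum_iA_ik_i$. Shifting the summation variable by $he_l$ and using (2.3), we find
$$h^d\sum_x\zeta(x)\big(e^{2\pi\mathrm i\omega_l(x)}-1\big)e^{2\pi\mathrm ik\cdot\theta_h(x)}\to0$$
for every continuous $\zeta$. Any continuous function with compact support in $\{\omega\notin\mathbb Z^d\}$ has the form $\sum_l\zeta_l(e^{2\pi\mathrm i\omega_l}-1)$ with continuous $\zeta_l$. This set is relatively open and has full measure, so such functions approximate $\zeta$ in $L^1$. The approximation error is controlled by Riemann sums of a continuous function. ∎

## 3 The Limit Pattern

### 3.1 Cell Problem

Fix $\gamma>0$ and $A\in\mathcal A$. The pair $(\theta_h(x),z_i(x,y))$ lies in the group
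$$M_i=\{(\theta,z)\in G\times\mathbb R^d:\ z\in\mathbb Z^d-\theta_i\}.$$
Following (2.3), we let $m\in\mathbb Z^d$ act on $G$ and on $M_i$ by the translations
$$\tau_m\theta=\theta+(A_jm)_j,\qquad\tau_m(\theta,z)=(\tau_m\theta,\,z-A_im).$$
For a function $P$ on $M_i$, the analogues of row and column sums are
$$\mathsf XP(\theta)=\sum_{z\in\mathbb Z^d-\theta_i}P(\theta,z),\qquad\mathsf YP=\sum_{m\in\mathbb Z^d}P\circ\tau_m.$$
We normalize the Haar measure of $M_i$ by $\int P=\int_G\mathsf XP\,d\theta$. For functions of $z$ alone this is the Lebesgue integral. Translation invariance gives $\int P\,\mathsf Y\Phi=\int\Phi\,\mathsf YP$. We write $p_i=p_{A_i}(z)$ and note that $\mathsf Yp_i=1/\det A_i$.

**Definition 3.1 (Cell Problem).** A tuple of measurable functions $P_i\ge0$ on $M_i$ is *admissible* if, almost everywhere, $\mathsf YP_i=1/\det A_i$ and $\mathsf XP_1=\dots=\mathsf XP_n$. The cell problem is
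$$E_*(A)=\min_{P\text{ admissible}}E_A(P),\qquad E_A(P)=\sum_i\lambda_i\,\mathrm{KL}(P_i|p_i).$$
The *pattern* $s_A=\mathsf XP_i$ is the common marginal of the minimizer.

Admissible functions are probability densities, because $\int P_i=\det A_i\int P_i\,\mathsf Yp_i=\int p_i=1$. In particular $\int s_A\,d\theta=1$. With $\square=[-\frac12,\frac12]^d$, one admissible tuple is
$$P_i^0(z)=(1_\square*1_{A_i\square})(z)/\det A_i,\qquad\text{for which }\mathsf XP_i^0=1.$$

**Lemma 3.2 (Well-Posedness).** *The cell problem has a unique minimizer, and it is invariant under $(\theta,z)\mapsto(-\theta,-z)$. The function $E_*$ is locally bounded and lower semicontinuous on $\mathcal A$.*

*Proof.* The tuple $P^0$ gives the local bound. Let $A^j\to A$, and let $P^j$ be admissible for $A^j$ with bounded energy. The reference densities converge in $L^1$. Hence a subsequence of $P^j$ converges narrowly to some $P$ with $E_A(P)\le\liminf E_{A^j}(P^j)$.

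The equality of the $\theta$-marginals passes to the limit. So does the other constraint, written as $\int P_i\,\mathsf Y\Phi=\int\Phi/\det A_i$ for $\Phi\in C_c(M_i)$, because $\mathsf Y\Phi$ converges boundedly and locally uniformly as $A^j\to A$. This proves existence and semicontinuity. Uniqueness follows from strict convexity, and the symmetry follows from uniqueness. ∎

### 3.2 Convergence to the Pattern

In this subsection Assumptions 2.2 and 2.3 hold, and $\varepsilon/h^2\to\gamma\in(0,\infty)$.

**Theorem 3.3 (Moiré Limit).** *For every $\Phi\in C(\Omega\times G)$,*
$$\lim_{h\to0}\sum_{x\in X}\big|\sigma_h(x)-h^d\,\Phi(x,\theta_h(x))\big|=\int_\Omega\int_G\big|\nu(x)\,s_{A(x)}(\theta)-\Phi(x,\theta)\big|\,d\theta\,dx.$$
*In particular,*
$$\lim_{h\to0}\|\sigma_h-\nu_h\|_1=\int_\Omega\|s_{A(x)}-1\|_{L^1(G)}\,\nu(x)\,dx.\tag{3.1}$$

The pattern is only defined almost everywhere, so it cannot be evaluated on the grid. The theorem says that every continuous approximation of it describes $\sigma_h$ with the same accuracy. Since $s_A$ has mean one, the pattern is invisible in the weak limit.

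**Remark 3.4 (Proof Strategy).** We follow the scheme of two-scale convergence [2]: matching energy bounds identify the limit, and convergence of the energies makes the convergence strong. The main difficulty is the upper bound. Resonant tuples are dense, so we cannot rely on continuous dependence of the cell solution on $A$. Instead, we freeze $A$ locally and correct the resulting marginal errors by a small flux.

We lift matrices on $X\times X$ to measures on $\Omega\times M_i$ through the injective map $j_i(x,y)=(x,\theta_h(x),z_i(x,y))$. Lemma 2.5, applied to $\mathsf X\Phi$, gives
$$h^d\sum_{x,y}\Phi(j_i(x,y))\to\int_{\Omega\times M_i}\Phi\qquad\text{for }\Phi\in C_c(\Omega^\circ\times M_i).\tag{3.2}$$
By (2.4), the lift of $K_i$ converges vaguely to $\nu p_i$, where $p_i$ now depends on $x$ through $A_i(x)$. All these measures have mass one, so the convergence is narrow.

**Lemma 3.5 (Lower Bound).** *Let $\boldsymbol\pi^h$ be feasible with $E_h(\boldsymbol\pi^h)$ bounded. Along a subsequence, the lifts of $\pi_i^h$ converge narrowly to densities $\nu(x)P_i(x,\cdot)$. The tuple $P(x,\cdot)$ is admissible for $A(x)$ for almost every $x$, and along this subsequence*
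$$\liminf\mathrm{KL}(\pi_i^h|K_i)\ge\int_\Omega\mathrm{KL}\big(P_i(x,\cdot)\,|\,p_i\big)\,\nu(x)\,dx.$$

*Proof.* Compactness, absolute continuity of the limit and semicontinuity follow from the properties of $\mathrm{KL}$. The lifts have a common $(x,\theta)$-marginal, and hence so do their limits. It remains to check the column constraint.

For $\Phi\in C_c(\Omega^\circ\times M_i)$ put $\Psi_h(y)=\sum_{x'}\Phi(j_i(x',y))$. This sum has a bounded number of non-zero terms. By (2.3), $\Psi_h(y)=\mathsf Y\Phi(j_i(x,y))+o(1)$, uniformly for $j_i(x,y)$ in compact subsets of $\Omega^\circ\times M_i$. Therefore
$$\sum_{x,y}\pi_i^h(x,y)\Psi_h(y)\to\int\nu\,P_i\,\mathsf Y\Phi=\int\nu\,\Phi\,\mathsf YP_i.$$
The left side equals $\sum_y\mu_{i,h}(y)\Psi_h(y)$, which tends to $\int\nu\,\Phi/\det A_i$ by (3.2). Hence $\mathsf YP_i=1/\det A_i$. ∎

**Lemma 3.6 (Upper Bound).** *One has $\limsup_{h\to0}\min E_h\le\int_\Omega E_*(A(x))\,\nu(x)\,dx$.*

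The proof is given in Appendix A.

*Proof of Theorem 3.3.* Let $\boldsymbol\pi^h$ be the minimizers. By Lemmas 3.5 and 3.6, every subsequential limit $P(x,\cdot)$ solves the cell problem for almost every $x$. By uniqueness, the whole sequence converges. This also shows that $s_{A(x)}(\theta)$ has a jointly measurable version. The weighted sum of the divergences converges and each is lower semicontinuous, so each converges. In particular,
$$\mathrm{KL}(\pi_1^h|K_1)\to\mathrm{KL}(\nu P_1|\nu p_1).$$

Given $\delta>0$, choose a bounded continuous $\psi$ with $\int e^\psi\nu p_1=1$ and
$$\mathrm{KL}(\nu P_1|e^\psi\nu p_1)=\mathrm{KL}(\nu P_1|\nu p_1)-\int\psi\,\nu P_1\le\delta^2.$$
The mass of $K^\psi=e^{\psi\circ j_1}K_1$ tends to one, and the divergence of $\pi_1^h$ from the normalized $K^\psi$ tends to the quantity just displayed.

Put $\Phi_\delta=\nu\,\mathsf X(e^\psi p_1)\in C(\Omega\times G)$. By (2.4), $\mathsf XK^\psi-h^d\Phi_\delta(\cdot,\theta_h)$ tends to zero in $\ell^1$. Pinsker's inequality now gives
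$$\|\nu s-\Phi_\delta\|_{L^1}\le2\delta,\qquad\limsup_{h\to0}\|\sigma_h-h^d\Phi_\delta(\cdot,\theta_h)\|_1\le2\delta.$$
Apply Lemma 2.5 to $|\Phi_\delta-\Phi|$ and let $\delta\to0$. The choice $\Phi=\nu$ yields (3.1). ∎

## 4 Persistence and Decay of the Artifacts

### 4.1 Threshold for Strong Convergence

We use the following condition on the weights:
$$n\ge3,\quad\text{or}\quad n=2\text{ and }\lambda_1\notin\mathbb Q.\tag{W}$$
It says that no non-zero element of $G^\perp$ is supported on two indices. Equivalently, the phases $\theta_i$ are pairwise independent under $d\theta$.

**Theorem 4.1 (Threshold).** *Let Assumption 2.2 hold, and let $\varepsilon=\varepsilon(h)\to0$.*

*(i) If $\varepsilon/h^2\to\infty$, then $\|\sigma_h-\nu_h\|_1\to0$.*

*(ii) Suppose also that Assumption 2.3 and (W) hold. If $\varepsilon/h^2\to\gamma\in(0,\infty)$, then $\|\sigma_h-\nu_h\|_1$ has a strictly positive limit.*

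*Hence, under these assumptions and for $\liminf\varepsilon/h^2>0$, the barycenter densities converge to $\nu$ in $L^1$ if and only if $\varepsilon/h^2\to\infty$.*

Part (ii) rests on two lemmas. The first counts zeros with Jensen's formula, as is done for Gaussian shift-invariant spaces in [14].

**Lemma 4.2 (Compression Forces Aliasing).** *Let $B$ be positive definite with $B_{ll}<1$ for some $l$. Then, for every $\gamma>0$, there is an integer $j\ne0$ with $\hat p_B(je_l)\ne0$.*

*Proof.* Put $b=B_{ll}$. From the definition of $p_B$,
$$p_B(z-Be_l)=e^{(2z_l-b)/\gamma}\,p_B(z).\tag{4.1}$$
Consider the entire function
$$H(\zeta)=e^{-b\zeta^2/\gamma}\int p_B(z)\,e^{2\zeta z_l/\gamma}\,dz.$$
It satisfies $H(0)=1$, and (4.1) shows that $H(\zeta+1)=H(\zeta)$. Moreover $|H(u+\mathrm iv)|\le Ce^{bv^2/\gamma}$ for $0\le u\le1$.

Suppose that $\hat p_B(je_l)=0$ for all $j\neq0$. Then $H$ vanishes at the points $\mathrm i\pi\gamma j$, $j\ne0$. By Jensen's formula in the variable $e^{2\pi\mathrm i\zeta}$, the function $N(v)=\int_0^1\log|H(u+\mathrm iv)|\,du$ is convex, and its slope jumps by at least $2\pi$ at each $v=\pi\gamma j$, $j\neq 0$. For $v\to\infty$ we obtain
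$$\frac{2bv^2}{\gamma}+C\ \ge\ N(v)+N(-v)\ \ge\ 2N(0)+4\pi\sum_{j\ge1}(v-\pi\gamma j)_+\ =\ \frac{2v^2}{\gamma}-O(v).$$
This contradicts $b<1$. ∎

**Lemma 4.3 (Rigidity).** *Assume (W), and let $A\in\mathcal A$. If $s_A\equiv1$, then $\hat p_i(k)=0$ for all $i$ and all $k\in\mathbb Z^d\setminus\{0\}$.*

*Proof.* Let $P$ be the minimizer. Each $P_i$ is then the unique minimizer of $\mathrm{KL}(\cdot|p_i)$ subject to $\mathsf XP_i=1$ and $\mathsf YP_i=1/\det A_i$. This problem is invariant under the compact group of translations $\{(\theta,0):\theta_i=0\}$. So $P_i$ is a function of $z$ alone. The competitor $P_i^0*g_{A_i}$ is positive and has finite energy. Since $u\log u$ has infinite slope at zero, $P_i>0$ almost everywhere.

Fix $l$, and put
$$\psi_i=\log(P_i/p_i),\qquad u_i(z)=\psi_i(z-A_ie_l)-\psi_i(z).$$
Choose $m_i\in\mathbb Z^d$ and set $z_i(\theta)=m_i-\theta_i$, with $\theta_i$ represented in $[0,1)^d$. Let $J$ be a bounded measurable function on $G$, supported where all the values $P_i(z_i(\theta))$ and $P_i(z_i(\theta)-A_ie_l)$ lie in $[1/C,C]$. Define $f_i(\theta,z)=J(\theta)\,1_{\{z=z_i(\theta)\}}$.

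For small $|t|$ the tuple $P_i+t(f_i\circ\tau_{-e_l}-f_i)$ is admissible: the column sums are unchanged, and all row sums change by $t(J\circ\tau_{-e_l}-J)$. Differentiating the energy at $t=0$ gives $\int J\sum_i\lambda_iu_i(z_i(\theta))\,d\theta=0$. As $J$, $C$ and the $m_i$ are arbitrary, each $u_i$ is $\mathbb Z^d$-periodic, and
$$\sum_i\lambda_i\,u_i(-\theta_i)=0\qquad\text{for almost every }\theta\in G.$$

For $v\in\mathbb R^d$, subtract from this identity its translate by $(v,-\lambda_1v/\lambda_2,0,\dots,0)\in G$. The result equates a function of $\theta_1$ with a function of $\theta_2$. By independence, $u_1(\cdot-v)-u_1$ is constant. This constant is zero, because $u_1$ and its translate have the same distribution on $\mathbb T^d$. Thus $u_1$ is constant, and likewise every $u_i$.

This holds for every $l$, so $\psi_i$ is the sum of a linear function and an $A_i\mathbb Z^d$-periodic function. Hence $P_i$ is a translate of $g_{A_i}$ times an $A_i\mathbb Z^d$-periodic function. The column constraint then forces $P_i$ to be a translate of $p_i$. Finally, $\mathsf XP_i=1$ means that $\hat P_i$ vanishes on $\mathbb Z^d\setminus\{0\}$. ∎

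*Proof of Theorem 4.1(ii).* If $(A_i)_{ll}\equiv1$ on $\Omega$, then $(T_i)_l-x_l$ does not depend on $x_l$. It must vanish, because $T_i(\Omega)\subset\Omega$. So if all diagonal entries of all $A_i$ were identically one, every $T_i$ would be the identity, contradicting Assumption 2.3.

Since $\sum_i\lambda_iA_i=I$, it follows that $(A_i)_{ll}<1$ on a non-empty open set, for some $i$ and $l$. On this set $s_{A(x)}\not\equiv1$, by Lemmas 4.2 and 4.3. So the limit (3.1) is positive. ∎

*Proof of Theorem 4.1(i).* We combine a Gaussian approximation as in [16] with the block approximation of [8]. Fix $i$, and define a probability density on $\Omega^2$ by
$$k(x,x')=h^{-2d}K_i([x],[T_ix'])\,\det A_i(x').$$
Its image under $(x,x')\mapsto([x],[T_ix'])$ is $K_i$, and its $x'$-marginal tends to $\nu$ uniformly.

Since $h=o(\sqrt\varepsilon)$, the denominator of $K_i$ is a Riemann sum. Thus (2.2) gives, locally uniformly for $(x',u)\in\Omega^\circ\times\mathbb R^d$,
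$$\varepsilon^{d/2}\,k(x'+\sqrt\varepsilon u,\,x')\to\nu(x')\,\pi^{-d/2}\sqrt{\det A_i(x')}\;e^{-u\cdot A_i(x')u}.$$
It also gives $k\ge c\,\varepsilon^{-d/2}$ whenever $|x-x'|\le C\sqrt\varepsilon$.

The transpose $k^\top$ has the same limit, so $\int\min(k,k^\top)\to1$ by Fatou's lemma. For a suitable $\eta\to0$, both marginals of $\rho'=(1-\eta)\min(k,k^\top)$ therefore equal $\nu-r$, where $0\le r\le\nu$ and $m=\int r\to0$.

Partition $\Omega$ into cubes $B$ of side comparable to $\sqrt\varepsilon$. Put $r_B=\int_Br$ and $\rho''=\sum_{r_B>0}(r1_B)\otimes(r1_B)/r_B$. Then $\rho'+\rho''$ couples $\nu$ with itself, so its image $\pi_i$ has marginals $\nu_h$ and $\mu_{i,h}$. We split $k=(1-m)k+mk$ and use joint convexity, the bound $\rho'\le k$, and Jensen's inequality:
$$\mathrm{KL}(\pi_i|K_i)\le\mathrm{KL}(\rho'+\rho''|k)\le(1-m)\log\frac1{1-m}+\sum_Br_B\log\frac{C\varepsilon^{d/2}}{m\,r_B}\le m+m\log\frac{C}{m^2}.$$
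The tuple $(\pi_i)_i$ is feasible and its energy tends to zero. Hence $\min E_h\to0$ as well. By Pinsker's inequality, both $\nu_h$ and $\sigma_h$ are within $o(1)$ of $\mathsf XK_1$ in $\ell^1$. ∎

The final assertion of the theorem follows by passing to subsequences.

### 4.2 Leading Term of the Pattern

Fix a non-resonant $A\in\mathcal A$ whose diagonal entries are not all equal to one. In this subsection constants may depend on $A$, but not on $\gamma$.

A *chain* is a sequence $(k;m_1,\dots,m_r)$ of non-zero vectors in $\mathbb Z^d$, with $r\ge0$. Its length with respect to $A_i$ is
$$\ell_i=Q_{A_i}\Big(A_ik-\sum_{j}m_j\Big)+\sum_{j}Q_{A_i}(m_j).$$
This is the cost of travelling from $0$ to $A_ik$ by $r$ grid steps and one final jump. Only finitely many chains have length below a given bound. For $\ell>0$, define the trigonometric polynomial
$$w_{i,\ell}(\theta)=\sum_{\text{chains with }\ell_i=\ell}(-1)^r\cos(2\pi k\cdot\theta_i).$$

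**Theorem 4.4 (Exact Decay).** *There is a smallest $\kappa>0$ for which some $w_{i,\kappa}$ is non-zero. As $\gamma\to\infty$,*
$$e^{\pi^2\kappa\gamma}\,(s_A-1)\ \to\ w=\sum_i\lambda_i\,w_{i,\kappa}\qquad\text{in }L^1(G).$$
*If (W) holds, then $w\ne0$.*

*Proof.* Let $t_i=\mathsf Xp_i$ and $\bar t=\sum_i\lambda_it_i$. We show that $s_A$ agrees with $\bar t$ to leading order.

*Step 1: Expansion of $t_i$.* Write $Q=Q_{A_i}$. By Poisson summation, the denominator of $p_i$ equals $1+\sum_{m\ne0}e^{-\pi^2\gamma Q(m)}e^{2\pi\mathrm iA_i^{-1}m\cdot z}$. For large $\gamma$ we expand its reciprocal as a geometric series and obtain
$$f(\xi):=\hat p_i(A_i^{-1}\xi)=\sum_{r\ge0}(-1)^r\sum_{m_1,\dots,m_r\ne0}\exp\Big(-\pi^2\gamma\Big[Q\Big(\xi-\sum_jm_j\Big)+\sum_jQ(m_j)\Big]\Big).\tag{4.2}$$
The Fourier coefficients of $t_i$ are $\hat p_i(k)=f(A_ik)$. Hence $t_i-1=\sum_\ell e^{-\pi^2\gamma\ell}w_{i,\ell}$, and the underlying sum over chains converges absolutely for large $\gamma$.

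Some diagonal entry of some $A_i$ is less than one, so by Lemma 4.2 some $t_i$ is non-constant. Thus $\kappa$ exists. Put $\delta=e^{-\pi^2\kappa\gamma}$. By dominated convergence,
$$(t_i-1)/\delta\to w_{i,\kappa}\quad\text{uniformly}.\tag{4.3}$$

*Step 2: A small flux.* For $J:G\to\mathbb R^d$ write $\operatorname{div}J=\sum_l(J_l-J_l\circ\tau_{-e_l})$. Solving one Fourier mode at a time, we get $t_i-1=\operatorname{div}J$ with
$$\|J\|_\infty\le C\sum_{k\ne0}\frac{|f(A_ik)|}{\operatorname{dist}(A_ik,\mathbb Z^d)}.\tag{4.4}$$
The denominators are non-zero by non-resonance, so each single term is $O(\delta)$.

The small denominators are compensated by zeros of $f$. Indeed, $f$ vanishes on $\mathbb Z^d\setminus\{0\}$ because $\mathsf Yp_i$ is constant. For large $|k|$, the $k$-th term is therefore at most $\sup\{|\nabla f(\xi)|:|\xi-A_ik|\le\sqrt d\}$. Every bracket in (4.2) is at least $c|\xi|-C$. Differentiating termwise, and keeping part of each exponential to sum the series, we obtain $|\nabla f(\xi)|\le Ce^{-c\gamma|\xi|}$ for large $|\xi|$ and $\gamma$. So the terms of (4.4) beyond a sufficiently large fixed radius also sum to $O(\delta)$.

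Taking linear combinations, we find fluxes $J^i$ with
$$\bar t=t_i-\operatorname{div}J^i,\qquad\|J^i\|_\infty=O(\delta).$$

*Step 3: Upper bound.* Put $a_l=\min(p_i,\,p_i\circ\tau_{e_l})$ and $b_l=J_l^i\,a_l/\mathsf Xa_l$, and define
$$P_i'=p_i-\sum_l\big(b_l-b_l\circ\tau_{-e_l}\big).$$
Then $\mathsf YP_i'=\mathsf Yp_i$ and $\mathsf XP_i'=\bar t$.

The ratios $a_l/p_i$ and $(a_l\circ\tau_{-e_l})/p_i$ lie in $[0,1]$. By (4.1), they tend to one uniformly on $\{|z|\le\gamma^{3/4}\}$. The complement of this set contributes $o(1)$ to $\mathsf Xp_i$, uniformly in $\theta$. Hence $\mathsf Xa_l\to1$ uniformly, and $P_i'=(1+\eta_i)p_i$ with
$$\|\eta_i\|_\infty=O(\delta),\qquad\|\eta_i-(\bar t-t_i)\|_{L^2(p_i)}=o(\delta).$$
In particular $P'$ is admissible for large $\gamma$. Expanding $\mathrm{KL}$ to second order gives
$$E_*(A)\le V+o(\delta^2),\qquad V=\tfrac12\sum_i\lambda_i\|t_i-\bar t\|_{L^2(G)}^2.$$

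*Step 4: Lower bound.* Let $t^*=\prod_it_i^{\lambda_i}$ and $Z=\int t^*d\theta$. Then $t^*=\bar t-\frac12\sum_i\lambda_i(t_i-\bar t)^2+O(\delta^3)$, so $-\log Z=V+O(\delta^3)$. Passing to $\theta$-marginals,
$$E_*(A)\ge\sum_i\lambda_i\,\mathrm{KL}(s_A|t_i)=\mathrm{KL}(s_A|t^*/Z)-\log Z.$$
Comparison with Step 3 yields $\mathrm{KL}(s_A|t^*/Z)=o(\delta^2)$. By Pinsker's inequality, $\|s_A-\bar t\|_1=o(\delta)$, and (4.3) gives the limit. Under (W) the functions $w_{i,\kappa}$ are mutually orthogonal, so $w\ne0$. ∎

**Example 4.5 (One Dimension).** Let $d=1$ and $a_i=T_i'(x)$, and write $\{a\}$ for the fractional part of $a$. For given $k>0$, the unique shortest chain consists of $\lfloor a_ik\rfloor$ unit steps. Its length $(\lfloor a_ik\rfloor+\{a_ik\}^2)/a_i$ is strictly increasing in $k$. Therefore
$$\kappa=\min_i\kappa_i,\qquad\kappa_i=1-\frac{\{a_i\}(1-\{a_i\})}{a_i},\qquad w=2\sum_{i:\,\kappa_i=\kappa}\lambda_i(-1)^{\lfloor a_i\rfloor}\cos(2\pi\theta_i).$$
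A new fringe appears each time the displacement $T_i(x)-x$ changes by one pixel. For $a_i<1$ one has $\kappa_i=a_i$, so the artifacts decay most slowly where a map compresses strongly.

**Remark 4.6 (Relation to [17]).** For $\kappa$ near one, the factor $e^{-\pi^2\kappa\gamma}$ is about $3\cdot10^{-9}$ at $\gamma=2$ and about $0.4$ at $\gamma=0.1$. This is consistent with the two images in [17]. The comparison is only qualitative: the inputs used there do not satisfy Assumption 2.2, and Theorem 4.4 is a limit for large $\gamma$ at a fixed point $x$.

## 5 Conclusion

For regular, non-resonant data, the artifacts of entropic grid barycenters at $\varepsilon\asymp h^2$ are a moiré pattern, determined by the displacements modulo the grid and by the Hessians of the potentials. Under (W), refinement at a fixed ratio $\varepsilon/h^2$ makes the fringes finer but does not remove them. They disappear once the ratio diverges, and their local amplitude decays at an explicit exponential rate in the ratio.

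Three cases remain open. We have not treated $\varepsilon=o(h^2)$, or barycenters that violate Assumption 2.2. For two inputs with rational weights, Theorems 3.3, 4.1(i) and 4.4 apply, but we have not shown that the pattern is non-trivial for every $\gamma$.

## A Additional Proofs

### A.1 Proof of Lemma 3.6

Let $\pi_i^0$ be the image of $\nu$ under $x\mapsto([x],[T_ix])$. The tuple $\boldsymbol\pi^0$ is feasible, with row marginal $\nu_h$. Its entries vanish for $|z_i|>C$, and uniformly
$$h^{-d}\pi_i^0(x,y)=\nu(x)P_i^0(z_i(x,y))+o(1),$$
where $P_i^0$ is taken at $A(x)$. We call $\sum_i\lambda_i\sum_y\pi_i\log(\pi_i/K_i)$ the energy of row $x$. By (2.4), every row of $\boldsymbol\pi^0$ has energy at most $Ch^d$.

*Claim.* Let $0<\delta<\frac12$, and let $x_0\in\Omega^\circ$ be such that $A(x_0)$ is non-resonant. For every sufficiently small closed cube $B$ centred at $x_0$, and all small $h$, there is a feasible tuple that agrees with $\boldsymbol\pi^0$ in the rows outside $B$, and whose rows in $B$ have total energy at most
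$$\int_B\big(E_*(A(x))+C_0\delta\big)\,\nu\,dx+o(1).$$
Here $C_0$ does not depend on $x_0$ or $\delta$.

The claim implies the lemma. By Vitali's covering theorem, finitely many disjoint cubes of this kind cover $\Omega$ up to measure $\delta$. The corresponding modifications of $\boldsymbol\pi^0$ affect disjoint sets of rows and preserve the linear constraints, so they can be superposed. The remaining rows contribute at most $C\delta+o(1)$. It remains to let $\delta\to0$.

We now prove the claim. From here on, $\tau$, $\mathsf Y$, $p_i$ and $P^0$ refer to $A=A(x_0)$.

*Step 1: Smoothing.* Let $P^*$ be the cell minimizer. It has finite second moments in $z$, because its energy is finite and $p_i$ has Gaussian tails.

For $v$ in the tangent space of $G$, the simultaneous translations $(\theta,z)\mapsto(\theta+v,z-v_i)$ of the groups $M_i$ preserve admissibility. Average $P^*$ over these translations with an even continuous kernel of small support, and call the result $P$. This is a convolution on each $M_i$. So $P_i$ is continuous and even, and it is bounded at $(\theta,z)$ by a constant times the $P_i^*$-mass of $\{|z'-z|\le1\}$. By convexity and the bound $|\nabla\log p_i|\le C(1+|z|)$, we can arrange that
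$$E_A(P)\le E_*(A)+\delta.$$

For a large fixed $b$, let $W(z)$ be the supremum of $(P_i+P_i^0)(\theta,z')$ over $i$, $\theta$ and $|z'-z|\le b$. Then $W$ is bounded, and the moment bound gives
$$\sum_{z\in\Lambda,\ |z|>R}(1+|z|^2)\,W(z)\to0\qquad(R\to\infty),\tag{A.1}$$
uniformly over all translates $\Lambda$ of $\mathbb Z^d$ or of $A_i\mathbb Z^d$. Put $s=\mathsf XP_i$ and $P^t=(1-t)P^0+tP$.

*Step 2: Plans with exact column sums.* Fix a continuous $\zeta_0:\mathbb R^d\to[0,1-\delta]$, with compact support in the interior of $\square$ and $\int\zeta_0\ge1-2\delta$. Let $B=x_0+r\square$ and $\zeta=\zeta_0((\cdot-x_0)/r)$. Let $P_i^R$ be $P_i$ times a continuous cutoff that equals one for $|z|\le R$ and zero for $|z|\ge R+1$.

We write $u\approx v$ if the supremum of $|u-v|$ over $x\in B\cap X$, and over $y$ where it occurs, vanishes when we take upper limits as $h\to0$, then $r\to0$, then $R\to\infty$.

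For $T_i^{-1}y\in\operatorname{supp}\zeta$, let $q_i(\cdot|y)$ be the probability vector proportional to $x\mapsto P_i^R(\theta_h(x),z_i(x,y))$. By (2.3), (A.1) and admissibility, its normalizing sum is $\approx1/\det A_i$. Define
$$\tilde\pi_i(x,y)=\big(1-\zeta(T_i^{-1}y)\big)\,\pi_i^0(x,y)+\zeta(T_i^{-1}y)\,\mu_{i,h}(y)\,q_i(x|y).$$
These plans have the correct column sums. They differ from $\pi_i^0$ only in rows within $O(h)$ of $\operatorname{supp}\zeta$. With $\tilde\sigma_i=\mathsf X\tilde\pi_i$, we have $h^{-d}\tilde\pi_i\le CW(z_i)$ and
$$h^{-d}\tilde\pi_i\approx\nu(x_0)\,P_i^{\zeta(x)}(\theta_h,z_i),\qquad h^{-d}\tilde\sigma_i\approx\nu(x_0)\big(1-\zeta+\zeta\,s(\theta_h)\big).\tag{A.2}$$
The last expression does not depend on $i$ and is at least $\delta\nu(x_0)$.

*Step 3: The flux has mean zero.* A flux $J$ on the grid records the net mass $J_l(x)$ moved from $x$ to $x+he_l$. Its divergence is $\operatorname{div}J(x)=\sum_l(J_l(x)-J_l(x-he_l))$. We always move mass along the lattice path that adjusts the coordinates in order.

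For all $x,x',y$, move the mass $\zeta(T_i^{-1}y)\,\pi_i^0(x,y)\,q_i(x'|y)$ from $x$ to $x'$. The resulting flux $J^i$ satisfies $\tilde\sigma_i=\nu_h-\operatorname{div}J^i$.

Let $\Gamma_{m,m'}\in\mathbb R^d$ be the value at the origin of the unit flux from $m$ to $m'$ in $\mathbb Z^d$, and put
$$F^i=\det A_i\sum_{m,m'}\Gamma_{m,m'}\,\mathsf X\big[(P_i^0\circ\tau_m)(P_i\circ\tau_{m'})\big].$$
For fixed $u=m'-m$, at most $|u|_1$ terms are non-zero, and each is bounded by $CW(-A_iu)$. By (A.1) the series converges uniformly, so $F^i$ is continuous on $G$.

For fixed $R$, the sum defining $J^i(x)$ has a bounded number of terms. Applying (2.3) to them and then letting $R\to\infty$, we get
$$h^{-d}J^i\approx\nu(x_0)\,\zeta\,F^i(\theta_h).\tag{A.3}$$
Next, $\sum_m\Gamma_{m,m+u}=u$ and $A_iu=z-z\circ\tau_u$. Translation invariance, the column constraints and evenness therefore give
$$A_i\int_GF^i\,d\theta=\det A_i\sum_u\int(z-z\circ\tau_u)\,P_i^0\,(P_i\circ\tau_u)=\int zP_i^0-\int zP_i=0.$$

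*Step 4: Correcting the row sums.* Let $S_L$ denote the average over the shifts $m\in\{0,\dots,L-1\}^d$, acting by $hm$ on the grid and by $\tau_m$ on $G$. By non-resonance, $S_L\chi\to0$ uniformly for every non-trivial character $\chi$ of $G$. Since $F^i$ is continuous with mean zero, $S_LF^i\to0$ uniformly as $L\to\infty$.

Let $g=\tilde\sigma_i-\tilde\sigma_1=\operatorname{div}(J^1-J^i)$. Moving mass along lattice paths, we can write $g-S_Lg=\operatorname{div}J'$ with $\|J'\|_\infty\le CL\|g\|_\infty$. Thus
$$g=\operatorname{div}\hat J,\qquad\hat J=S_L(J^1-J^i)+J'.$$
By (A.2), $h^{-d}g\approx0$. Together with (A.3), this shows that $h^{-d}\|\hat J\|_\infty$ can be made arbitrarily small: choose $L$ large, then $R$ large, then any sufficiently small $r$, and finally $h$ small. For small $h$ the support of $\hat J$ lies in the interior of $B$.

We realize $\hat J$ by moving parts of rows. Across each edge, move the fraction $|\hat J_l|/\tilde\sigma_i(x)$ of the source row $\tilde\pi_i(x,\cdot)$ to the neighbouring row. These fractions are arbitrarily small, by the lower bound following (A.2). The resulting plan $\pi_i$ is non-negative, has the same column sums as $\tilde\pi_i$, and has row sums $\tilde\sigma_i-\operatorname{div}\hat J=\tilde\sigma_1$. So $\boldsymbol\pi$ is feasible. For any prescribed $\eta>0$, we can arrange that
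$$h^{-d}|\pi_i-\tilde\pi_i|\le\eta\,W(z_i).$$

*Step 5: Energy.* For bounded $u\ge0$ one has $|u\log u|\le C(1+|z|^2)u+e^{-|z|^2/2}$. By (2.4) and (A.1), entries with large $|z_i|$ thus contribute an arbitrarily small multiple of $h^d$ to the energy of each row. For the other entries we use (2.4), (A.2) and uniform continuity.

With the parameters chosen as in Step 4, the energy of each row $x\in B$ is then within $\delta h^d$ of
$$h^d\,\nu(x_0)\sum_i\lambda_i\,\mathsf X\Big[P_i^{\zeta(x)}\log\frac{P_i^{\zeta(x)}}{p_i}\Big](\theta_h(x)).$$
This expression is continuous in $(x,\theta)$, so Lemma 2.5 applies, after approximating $1_B$ by continuous functions. The total energy of the rows in $B$ is therefore at most
$$\nu(x_0)\int_BE_A(P^{\zeta(x)})\,dx+\delta|B|+o(1).$$
By convexity, $E_A(P^{\zeta})\le E_*(A)+\delta+(1-\zeta)E_A(P^0)$. The mean of $1-\zeta$ over $B$ is at most $2\delta$, and $E_A(P^0)$ is bounded uniformly in $x_0$. For small $r$, the claim now follows from the continuity of $\nu$ and the lower semicontinuity of $E_*$. ∎
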